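# Solution sets of strictly quasimonotone vector variational-like inequalities and acyclic domains

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask which sets can be the solution set of a generalized weak Minty vector variational-like inequality with a fixed ordering cone and a compact-valued, strictly quasimonotone operator. The kernel is assumed to be continuous, skew and nonzero off the diagonal. On a compact, convex and invex subset of a locally convex space, we prove that the solution set is nonempty and Čech acyclic, hence connected. Conversely, for $n\ge2$, every acyclic compact piecewise linear $n$-manifold in the interior of a convex body in $\mathbb R^n$ is a solution set for some such kernel, even with a continuous monotone scalar operator. Thus the finite homotopy types that occur are exactly the acyclic ones, and for $n\ge4$ a solution set need not be simply connected. On an open convex subset of $\mathbb R^n$, $n\ge2$, the reduced cohomology of a nonempty compact solution set is annihilated by an odd integer.

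**Keywords** Generalized vector variational-like inequalities · Strict quasimonotonicity · Skew kernels · Connectedness · Acyclic sets · Alexander duality

## 1 Introduction

In 1980, Giannessi [5] introduced vector variational inequalities. A scalar Minty variational inequality on a convex set has a convex solution set. This fails in the vector case, and several authors have studied connectedness instead. Lee et al. [10] and Yen and Lee [14] treated strongly monotone problems and monotone problems on bounded sets. Yen and Yao [15] proved that a nonempty bounded weak solution set of a monotone affine problem is connected, and Hieu [9] removed the affinity assumption. Zhong et al. [17] considered set-valued operators whose scalarizations are pseudomonotone. These works proceed by scalarization and use the convexity of the scalar solution sets.

In a variational-like inequality [11], the difference $x-y$ is replaced by a kernel $\eta(x,y)$. Ansari, Rezaie and Zafarani [1] studied the generalized weak Minty vector variational-like inequality problem (in short, GWMVVLIP) for strictly quasimonotone operators and kernels that need not be affine. For a skew kernel on an invex set, they related it to a perturbed Stampacchia problem under Condition C\* [1, Theorem 7]. They also gave an existence theorem under proper quasimonotonicity [1, Theorem 9]. Both extra hypotheses tie the kernel to line segments. Without them, even the scalar solution set has no reason to be convex. This suggests the following question.

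*Which sets can be solution sets of (GWMVVLIP), when the operator is strictly quasimonotone with respect to a continuous skew kernel that vanishes only on the diagonal?*

In this paper, we answer the question for finite homotopy types and for full-dimensional piecewise linear domains. The ordering cone is fixed, the operator has compact values, and the feasible set is compact, convex and invex.

In Section 3, we prove that the solution set is nonempty and acyclic (Theorem 4). We need neither of the two extra hypotheses, nor any continuity of the operator. We also obtain a weaker conclusion for compact solution sets in open convex subsets of $\mathbb R^n$ (Theorem 5).

In Section 4, we prove our main result, a converse: every acyclic piecewise linear domain in the interior of a convex body in $\mathbb R^n$, $n\ge2$, is the solution set of a continuous monotone scalar problem (Theorem 6). So these problems retain the homological consequences of convexity, but not simple connectedness. To our knowledge, neither direction was known for nonaffine kernels.

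## 2 Preliminaries

Let $X$ be a Hausdorff locally convex space and $Y\neq\{0\}$ a Hausdorff topological vector space. Let $C\subset Y$ be a closed convex pointed cone with $\operatorname{int}C\ne\emptyset$. The space $L(X,Y)$ of continuous linear maps carries the topology of uniform convergence on bounded sets. Then the evaluation $(u,v)\mapsto\langle u,v\rangle$ is continuous on $L(X,Y)\times B$ for every bounded $B\subset X$.

Let $K\subseteq X$ be nonempty and convex, and let $T:K\to2^{L(X,Y)}$ have nonempty values. The diagonal of a Cartesian square is denoted by $\Delta$.

**Definition 1** A map $\eta:K\times K\to X$ is called

(a) *skew* if $\eta(x,y)=-\eta(y,x)$ for all $x,y\in K$;

(b) *nondegenerate* if $\eta(x,y)\neq0$ whenever $x\ne y$;

(c) *admissible* if it is continuous, skew and nondegenerate, and $K$ is *invex* w.r.t. $\eta$, that is, $x+t\eta(y,x)\in K$ for all $x,y\in K$ and $t\in[0,1]$.

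**Definition 2** [1] The map $T$ is *strictly quasimonotone* w.r.t. $\eta$ if, for all $x,y\in K$,
$$\langle T(x),\eta(y,x)\rangle\subseteq\operatorname{int}C\quad\text{implies}\quad\langle T(y),\eta(x,y)\rangle\subseteq-\operatorname{int}C .$$

The weak Minty and weak Stampacchia problems of [1], with a fixed cone, are as follows.

(GWMVVLIP) Find $\bar x\in K$ such that $\langle T(x),\eta(x,\bar x)\rangle\nsubseteq-\operatorname{int}C$ for all $x\in K$.

(GWSVVLIP) Find $\bar x\in K$ such that $\langle T(\bar x),\eta(x,\bar x)\rangle\nsubseteq-\operatorname{int}C$ for all $x\in K$.

Their solution sets are denoted by $\mathrm{Sol}_M$ and $\mathrm{Sol}_S$. The problems are *scalar* if $Y=\mathbb R$ and $C=\mathbb R_+$. A single-valued scalar operator $T$ is *monotone* w.r.t. a skew $\eta$ if
$$\langle T(y)-T(x),\eta(y,x)\rangle\ge0\quad\text{for all }x,y\in K .$$
Such an operator is strictly quasimonotone.

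Homology and cohomology have integer coefficients. We write $H$ for the singular theory and $\check H$ for Čech cohomology; the two cohomologies agree on polyhedra. If $M$ is a compact subset of a locally compact Hausdorff space, every class in $\check H^*(M)$ extends to a compact neighborhood of $M$ [13, Chap. 6].

**Definition 3** A compact space is *acyclic* if it is nonempty and its reduced Čech cohomology vanishes. A *PL domain* in $\mathbb R^n$ is a nonempty compact polyhedron that is a piecewise linear (PL) $n$-manifold with boundary.

Acyclic spaces are connected. We use Schauder projections and the theorems of Tychonoff and Borsuk [6], together with the following classical results. For $d\ge2$, let $\omega$ generate $H^{d-1}(\mathbb R^d\setminus\{0\})$, and put $\delta(p,z)=p-z$.

**Theorem 1** (Duality)

(a) [13, Sect. 6.2] *If $A\subset\mathbb R^d$ is a nonempty compact polyhedron, the slant product $\gamma\mapsto(\delta^*\omega)/\gamma$ is an isomorphism $\tilde H_{d-1-j}(\mathbb R^d\setminus A)\to H^j(A)$.*

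(b) [8, Sect. 3.3] *If $E$ is an orientable $d$-manifold with boundary, not necessarily compact, then $H_j(E,\partial E)\cong H_c^{d-j}(E)$.*

**Theorem 2** [12, Chaps. 2, 3] *Regard $\mathbb R^n$ as a PL sphere $\mathbb S^n$ minus a point $\infty$.*

(a) *The closure of the complement in $\mathbb S^n$ of a PL domain is a PL manifold. It is a PL ball if the domain is a PL ball.*

(b) *The boundary of a compact PL manifold has a PL collar.*

(c) *Two equally oriented PL embeddings of an $n$-ball into a connected open set $O\subseteq\mathbb S^n$ differ by a PL homeomorphism with compact support in $O$.*

(d) *Every nonempty compact polyhedron in $\mathbb R^n$ is a deformation retract of a PL domain.*

**Theorem 3** [4, Sect. II.3] *Let $(E,E_0)$ be a finite-dimensional free $\mathbb Z_2$-CW pair, and let $\mathbb Z_2$ act antipodally on $\mathbb S^{m-1}$, $m\ge2$. Suppose that*
$$H^{j+1}\big(\operatorname{Hom}_{\mathbb Z[\mathbb Z_2]}(C_*(E,E_0),\pi_j(\mathbb S^{m-1}))\big)=0\quad\text{for all }j\ge1 .$$
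*Then every equivariant map $E_0\to\mathbb S^{m-1}$ extends equivariantly to $E$.*

We shall apply Theorem 1(a) in the following form.

**Lemma 1** *Let $A\subseteq A'$ be nonempty compact polyhedra in $\mathbb R^d$, $d\ge2$. Let $\Lambda\subseteq\mathbb R^d\setminus A'$ be such that $H_*(\Lambda)\to H_*(\mathbb R^d\setminus A')$ is onto. Suppose that $k\,\delta^*\omega=1\times b$ on $A\times\Lambda$, for some integer $k$ and some $b\in H^{d-1}(\Lambda)$. Then, for every $a\in H^j(A')$, the class $k\,a|_A$ is zero in reduced cohomology.*

*Proof* By Theorem 1(a), $a=(\delta^*\omega)/\gamma$ with $\gamma\in\tilde H_{d-1-j}(\Lambda)$. By naturality, $k\,a|_A=(1\times b)/\gamma$. This class is zero for $j>0$, and it is the constant $\langle b,\gamma\rangle$ for $j=0$. □

## 3 Strict quasimonotonicity and acyclicity of solution sets

For $y\in K$, put
$$D(y)=\{v\in X:\langle T(y),v\rangle\subseteq\operatorname{int}C\}.$$
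This set is convex, is invariant under positive scaling, and does not contain $0$. For a skew kernel,
$$\mathrm{Sol}_M=\{p\in K:\eta(p,x)\notin D(x)\text{ for all }x\in K\},$$
$$\mathrm{Sol}_S=\{p\in K:\eta(x,p)\notin-D(p)\text{ for all }x\in K\}.$$
Strict quasimonotonicity says that $\eta(y,x)\in D(x)$ implies $\eta(x,y)\in-D(y)$. In particular, it gives $\mathrm{Sol}_S\subseteq\mathrm{Sol}_M$.

The next lemma uses the partition of unity argument of Browder [2].

**Lemma 2** *Let the convex set $K$ be compact, or open in $X=\mathbb R^n$. Let $\eta$ be continuous, skew and nondegenerate, and let $T$ be compact-valued and strictly quasimonotone. Let $M=\mathrm{Sol}_M$, or let $T$ be upper semicontinuous and $M=\mathrm{Sol}_S$.*

*Then $M$ is closed in $K$. For every compact $\Lambda\subseteq K\setminus M$, there is a continuous map $w:K\to X$ such that*

(i) *$w(y)$ is a convex combination of vectors $\eta(x,y)$, $x\in K$, for each $y\in K$;*

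(ii) *$w(y)\ne0$ for $y\in\Lambda$;*

(iii) *$h_t(p,y):=(1-t)\eta(p,y)+t\,w(y)\neq0$ for $t\in[0,1]$, $p\in M$ and $y\in\Lambda$.*

*Proof* We claim that each $y_0\in K\setminus M$ has an open neighborhood $O\subseteq K\setminus M$ and a point $x\in K$ with
$$\eta(x,y)\in-D(y)\quad\text{for all }y\in O.\tag{1}$$

If $M=\mathrm{Sol}_M$, choose $x$ with $\eta(y_0,x)\in D(x)$. Since $T(x)$ is compact and evaluation is continuous, $\eta(y,x)\in D(x)$ for all $y$ near $y_0$. These points $y$ lie outside $M$, and strict quasimonotonicity gives (1).

If $M=\mathrm{Sol}_S$, choose $x$ with $\eta(x,y_0)\in-D(y_0)$. This relation persists near $y_0$, because $T$ is upper semicontinuous and $T(y_0)$ is compact. The claim follows, and $M$ is closed.

Cover $\Lambda$ by finitely many such sets $O_1,\dots,O_m$, with points $x_1,\dots,x_m$. Let $\rho_0,\dots,\rho_m$ be a partition of unity subordinate to $K\setminus\Lambda,O_1,\dots,O_m$, and put
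$$w(y)=\sum_{i=1}^m\rho_i(y)\,\eta(x_i,y).$$
Since $\eta(y,y)=0$, (i) holds. For $y\in\Lambda$, convexity gives $w(y)\in-D(y)$, which proves (ii).

Property (iii) follows from nondegeneracy for $t=0$ and from (ii) for $t=1$. For $0<t<1$, the equality $h_t(p,y)=0$ would give $\eta(p,y)\in D(y)$. This is impossible because $p\in\mathrm{Sol}_M$. □

**Theorem 4** *Let $K$ be a nonempty compact convex subset of $X$, and let $\eta$ be admissible. If $T$ is compact-valued and strictly quasimonotone w.r.t. $\eta$, then $\mathrm{Sol}_M$ is nonempty, compact and acyclic. If $T$ is also upper semicontinuous, the same holds for $\mathrm{Sol}_S$.*

*Proof* Let $M$ be the set in question. It is compact by Lemma 2. Since $K$ is convex and invex, every map $w$ given by that lemma satisfies
$$y+h_t(p,y)\in K\quad\text{for all }p,y\in K,\ t\in[0,1].\tag{2}$$
If $M$ were empty, we could take $\Lambda=K$. Then $y\mapsto y+w(y)$ would be a self-map of $K$ without fixed points, contrary to Tychonoff's theorem. Hence $M\ne\emptyset$.

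Let $a\in\check H^j(M)$, and extend it to a closed neighborhood $N_2$ of $M$. All neighborhoods and interiors in this proof are relative to $K$, except for neighborhoods of $0$ in $X$.

*Step 1. Reduction to a polytope.* Choose an open set $N_1\supseteq M$ whose closure lies in $\operatorname{int}N_2$. Apply Lemma 2 with $\Lambda=K\setminus N_1$. By compactness, $M$ has a closed neighborhood $N_0\subseteq N_1$ such that $h$ has no zero on $[0,1]\times N_0\times\Lambda$. There is also a continuous seminorm $q$ with $q(y-p)\ge1$ for all $p\in N_0$ and $y\in\Lambda$. The set
$$Z=h([0,1]\times N_0\times\Lambda)\ \cup\ \{\eta(p,y):p,y\in K,\ q(y-p)\ge1\}$$
is compact and does not contain $0$. Choose a convex symmetric neighborhood $V$ of $0$ with
$$V\cap Z=\emptyset,\qquad(M+V)\cap K\subseteq\operatorname{int}N_0 .$$

Let $\pi:K\to P$ be a Schauder projection. Thus $P\subseteq K$ is a polytope, $\pi$ is continuous, and $\pi(x)-x\in V$ for all $x\in K$. Subdividing $P$ finely, we find compact polyhedra $A,A'$ with
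$$\pi(M)\subseteq A\subseteq P\cap N_0,\qquad P\cap N_1\subseteq A'\subseteq P\cap N_2 .$$
Identify $P$ affinely with a polytope in some $\mathbb R^d$, $d\ge2$. Let $r:\mathbb R^d\to P$ be the nearest point map.

*Step 2. Deformation of $\delta$.* We show that $\delta:A\times(\mathbb R^d\setminus A')\to\mathbb R^d\setminus\{0\}$ is homotopic to a map independent of the first variable. By (2), we may define
$$\Theta_t(p,z)=\pi\big(r(z)+h_t(p,r(z))\big)-z,\qquad p\in A,\ z\in\mathbb R^d .$$
Then
$$\Theta_t(p,z)=0\quad\text{implies}\quad z\in P\ \text{ and }\ h_t(p,z)\in V.\tag{3}$$
Let $p\in A$ and $z\notin A'$. Either $z\notin P$ or $z\in P\cap\Lambda$, and in both cases (3) gives $\Theta_t(p,z)\ne0$. Hence $\Theta_0$ is homotopic to $\Theta_1$, which does not depend on $p$.

It remains to deform $\Theta_0$ into $\delta$. For $s\ge1$, put $z_s=p+s(z-p)$. If $z_s\in P$, then $z\in P$ by convexity. In that case $z\in\Lambda$, so $q(z_s-p)\ge1$ and $\eta(p,z_s)\in Z$. By (3),
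$$\Theta_0(p,z_s)\ne0\quad\text{for all }s\ge1 .$$
The compact sets $A$ and $P\cap\Lambda$ are disjoint. Hence there is $s_0\ge1$ such that $z_{s_0}\notin P$ for all $p\in A$ and $z\notin A'$. Now $\Theta_0(p,z_{s_0})+z_{s_0}$ and $p$ both belong to $P$. The segment from $\Theta_0(p,z_{s_0})$ to $p-z_{s_0}=s_0\,\delta(p,z)$ therefore misses $0$. These deformations give the required homotopy.

*Step 3. Conclusion.* Apply Lemma 1 with $k=1$, taking the whole complement $\mathbb R^d\setminus A'$ as the second factor. It shows that $a|_A$ is zero in reduced cohomology. For $p\in M$, the segment $[p,\pi(p)]$ lies in $N_0$. So the inclusion $M\to N_2$ is homotopic to $\pi|_M$, which factors through $A$. Hence $a$ is zero in the reduced cohomology of $M$. □

*Remark 1* For $\eta(x,y)=x-y$, an operator is strictly quasimonotone whenever its scalarizations by the dual cone are pseudomonotone. Thus, on compact feasible sets, Theorem 4 strengthens the connectedness results for weak solutions in [14,17].

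*Remark 2* The existence statement in Theorem 4 does not follow from [1, Theorem 9]. Proper quasimonotonicity in the sense of [1, Definition 6(d)], applied to a one-point set, requires $\eta(y,y)\ne0$. It therefore excludes skew kernels.

The following example shows that nondegeneracy, invexity and constancy of the cone cannot be omitted.

*Example 1* Let $E\subseteq[0,1]$ be any closed set containing $0$, and let $g=\operatorname{dist}(\cdot,E)$. In each case below, $T$ is constant and $\eta$ is continuous and skew, so $T$ is strictly quasimonotone.

(a) Let $K=[0,1]$, $T=1$ and $\eta(y,x)=g(x)g(y)(y-x)$. Then $K$ is invex and $\mathrm{Sol}_M=E$.

(b) Let $K=[0,1]^2$, $T=(0,1)$ and $\eta(y,x)=\varphi(y)-\varphi(x)$, where $\varphi(x)=(x_1,x_2+g(x_1))$. Then $\eta$ is nondegenerate and $\mathrm{Sol}_M=E\times\{0\}$.

(c) Let $K=[0,1]$, $\eta(y,x)=y-x$, $Y=\mathbb R^2$ and $\langle T,v\rangle=(v,0)$. Allow a moving cone $C(\bar x)$ as in [1], generated by $(0,1)$ and $(1,-g(\bar x))$. Then $\eta$ is admissible and the solution set is $E$.

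On an open set, skewness alone gives a partial substitute for Step 2 above.

**Theorem 5** *Let $K\subseteq\mathbb R^n$, $n\ge2$, be open and convex, and let $\eta:K\times K\to\mathbb R^n$ be continuous, skew and nondegenerate. There is an odd integer $k$, depending only on $\eta$, with the following property. If $T$ is compact-valued and strictly quasimonotone, and $\mathrm{Sol}_M$ is nonempty and compact, then $k$ annihilates the reduced Čech cohomology of $\mathrm{Sol}_M$. In particular, $\mathrm{Sol}_M$ is connected.*

*Proof* Put $M=\mathrm{Sol}_M$. We use only Lemma 2(iii) and the stated properties of $\eta$. These survive a homeomorphic change of the arguments of $\eta$ and $w$, so we may assume $K=\mathbb R^n$.

The map $\delta:(\mathbb R^n\times\mathbb R^n)\setminus\Delta\to\mathbb R^n\setminus\{0\}$ is a homotopy equivalence, with homotopy inverse $z\mapsto(z,-z)$. Hence $\eta^*\omega=k\,\delta^*\omega$, where $k$ is the degree of $z\mapsto\eta(z,-z)$. This map is odd, so $k$ is odd by Borsuk's theorem.

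Extend a given class $a\in\check H^j(M)$ to a compact polyhedral neighborhood $A'$ of $M$. The homology of $\mathbb R^n\setminus A'$ is finitely generated, so it is carried by a compact subset $\Lambda$. Apply Lemma 2 to $\Lambda$. By compactness, $h$ has no zero on $[0,1]\times A\times\Lambda$ for some compact polyhedral neighborhood $A\subseteq A'$ of $M$. Thus
$$k\,\delta^*\omega=\eta^*\omega=1\times w^*\omega\quad\text{on }A\times\Lambda .$$
By Lemma 1, $ka$ is zero in the reduced cohomology of $M$. Reduced Čech cohomology in degree zero is torsion free, so $M$ is connected. □

## 4 Acyclic domains as solution sets

In this section, we construct kernels with prescribed solution sets. Up to normalization, a nondegenerate skew kernel is an equivariant map from $(K\times K)\setminus\Delta$ to a sphere. Such maps are a classical tool in embedding theory; see, for example, [7]. The following extension property needs acyclicity, but no assumption on the fundamental group.

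**Lemma 3** *Let $W$ be a compact acyclic PL manifold of positive dimension, let $I$ be a point or a compact interval, and let $m\ge1$. Put*
$$E=\big((W\times W)\setminus\Delta\big)\times I,\qquad E_0=\big(\partial(W\times W)\setminus\Delta\big)\times I .$$
*Every continuous map $E_0\to\mathbb R^m\setminus\{0\}$ that is skew in the first two variables extends to such a map on $E$.*

*Proof* The logarithm of the norm extends by Tietze's theorem, and the extension can be symmetrized. So it suffices to consider maps into $\mathbb S^{m-1}$.

Since $W$ is acyclic, it is orientable. Both $W\times W$ and $\Delta\cong W$ are acyclic. With $d=2\dim W$, Theorem 1(b) gives
$$H_j(E,E_0)\cong H_c^{d-j}\big((W\times W)\setminus\Delta\big)\cong H^{d-j}(W\times W,\Delta)=0\quad\text{for all }j .$$

If $m=1$, each component of $E$ therefore contains exactly one component of $E_0$. The extension exists and is unique, and uniqueness makes it skew.

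Let $m\ge2$. Interchanging the first two variables is a free PL involution of $(E,E_0)$. Triangulate the quotient pair and lift the triangulation. Then $C_*(E,E_0)$ is a bounded exact complex of free $\mathbb Z[\mathbb Z_2]$-modules, so it is chain contractible. All the groups in Theorem 3 vanish, and the extension exists. □

Next we move the topology of a domain into a fixed cube. Write $x=(x',x_n)\in\mathbb R^{n-1}\times\mathbb R$ and $e_n=(0,1)$, and put
$$B=[-1,1]^n,\qquad Q=[-2,2]^n,\qquad M_0=[-3,3]^{n-1}\times[-3,0].$$

**Lemma 4** *Let $M\subset\mathbb R^n$, $n\ge2$, be an acyclic PL domain. There is a PL homeomorphism $\Phi$ of $\mathbb R^n$, equal to the identity outside a compact set, such that $\Phi(M)\setminus\operatorname{int}B=M_0\setminus\operatorname{int}B$.*

*Proof* Choose a small cube $B_1$, centered on a boundary facet of $M$, that meets $M$ exactly in a half-cube. The set $\mathbb S^n\setminus\operatorname{int}B$ is the union of the PL balls $M_0\setminus\operatorname{int}B$ and $\operatorname{cl}(\mathbb S^n\setminus(M_0\cup B))$. They meet in the $(n-1)$-ball $\partial M_0\setminus\operatorname{int}B$. Hence there is a PL homeomorphism of pairs
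$$(B_1,B_1\cap M)\to(\mathbb S^n\setminus\operatorname{int}B,\ M_0\setminus\operatorname{int}B).$$
After a reflection of $B_1$ that preserves the half-cube, we may assume that it preserves orientation. Extend it by coning over the complementary balls to a PL homeomorphism $\Phi_1$ of $\mathbb S^n$. Then $\Phi_1(M)$ has the required form.

The set $O=\mathbb S^n\setminus\Phi_1(M)$ is connected, by Alexander duality. Let $B_2$ be a small PL ball around $\infty$, disjoint from $M$ and $\Phi_1(M)$. The inclusion of $B_2$ and $\Phi_1|_{B_2}$ are equally oriented embeddings into $O$. By Theorem 2(c), there is a PL homeomorphism $\Phi_2$, supported in $O$, such that $\Phi_2\Phi_1$ is the identity on $B_2$. Take $\Phi=\Phi_2\Phi_1$. □

**Theorem 6** *Let $K\subset\mathbb R^n$, $n\ge2$, be compact and convex, and let $M\subset\operatorname{int}K$ be a PL domain. The following statements are equivalent.*

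(a) *$M$ is acyclic.*

(b) *$M=\mathrm{Sol}_M$ for some $(Y,C)$, some admissible kernel and some compact-valued strictly quasimonotone operator on $K$.*

(c) *There are an admissible kernel $\eta$ and a continuous map $T:K\to\mathbb R^n$, monotone w.r.t. $\eta$, such that the scalar problems satisfy $\mathrm{Sol}_M=\mathrm{Sol}_S=T^{-1}(0)=M$.*

*Proof* Clearly (c) implies (b), and (b) implies (a) by Theorem 4. Assume (a). Take $\Phi$ from Lemma 4 and put $M_1=\Phi(M)$. We first construct an operator and a kernel on $\mathbb R^n$ for $M_1$, and then transfer them to $K$.

*Step 1. Decomposition of $Q$.* Put
$$Q^-=Q\cap M_1,\qquad Q'=\operatorname{cl}(Q\setminus M_1),\qquad\Sigma=Q^-\cap Q'=Q\cap\partial M_1 .$$
Near $\partial Q$, the set $M_1$ coincides with $\{x_n\le0\}$. So these three sets are compact PL manifolds, and $\partial\Sigma=\partial Q\cap\{x_n=0\}$.

All three are acyclic. Indeed, moving each point of $M_1$ linearly to its nearest point in $Q$ deforms $M_1$ onto $Q^-$. Thus $Q^-$ is acyclic, and $\partial Q^-$ is a homology sphere by duality. We obtain $\Sigma$ from $\partial Q^-$ by removing the interior of the $(n-1)$-ball $\partial Q\cap\{x_n\le0\}$, so $\Sigma$ is acyclic. The Mayer–Vietoris sequence of $Q=Q^-\cup Q'$ now shows that $Q'$ is acyclic.

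Restrict a collar of $\partial Q'$ to $\Sigma\cup(\partial\Sigma+[0,1]e_n)$, which is a copy of $\Sigma$, and straighten the corner. This gives a PL embedding $c:\Sigma\times[0,1]\to Q'$ with
$$c(s,0)=s,\qquad c(s,t)=s+te_n\ \text{ for }s\in\partial\Sigma,\qquad c^{-1}(\partial Q)=\partial\Sigma\times[0,1].$$
The set $Q^+=\operatorname{cl}(Q'\setminus\operatorname{im}c)$ is PL homeomorphic to $Q'$ and meets $\operatorname{im}c$ in $c(\Sigma\times\{1\})$.

Define $\tau(x)=x_n$ on $\partial Q$ and $\tau(c(s,t))=t$. By Tietze's theorem, extend $\tau$ continuously to $Q$, with values in $(-2,0)$ on $\operatorname{int}Q^-$ and in $(1,2)$ on $\operatorname{int}Q^+$. Then
$$Q^-=\{\tau\le0\},\qquad Q^+=\{\tau\ge1\},\qquad\{\tau=t\}=c(\Sigma\times\{t\})\quad(0\le t\le1).$$

*Step 2. The operator.* Put $G(x)=(x',\tau(x))$ on $Q$ and $G(x)=x$ elsewhere. The map $G$ is continuous, fixes every point outside $\operatorname{int}Q$, and maps $\operatorname{int}Q$ into itself. Let $\Pi$ be the nearest point map onto $M_0$, and set
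$$F_0(x)=\frac{x-\Pi x}{\max\{1,|x-\Pi x|\}},\qquad F=F_0\circ G .$$
The map $F_0$ is the gradient of the convex function $\psi(\operatorname{dist}(\cdot,M_0))$, where $\psi(r)=\int_0^r\min\{s,1\}\,ds$. Hence
$$\langle F(y)-F(x),G(y)-G(x)\rangle\ge0\quad\text{for all }x,y\in\mathbb R^n.\tag{4}$$
Moreover, $F$ is continuous, $F^{-1}(0)=M_1$, and
$$F(x)=\min\{1,\max\{0,\tau(x)\}\}\,e_n\quad\text{for }x\in Q.\tag{5}$$

*Step 3. The kernel on $\mathbb R^n$.* We construct a continuous skew map $\xi:(\mathbb R^n\times\mathbb R^n)\setminus\Delta\to\mathbb R^n\setminus\{0\}$. Throughout this step, the diagonal is removed from every set of pairs. Start with
$$\xi(y,x)=G(y)-G(x)\quad\text{for }(y,x)\notin\operatorname{int}(Q\times Q).\tag{6}$$
This is nonzero by the properties of $G$. Consider the following closed subsets of $Q\times Q$:
$$Z_+=\{(y,x):\tau(y)\ge\tau(x),\ \tau(y)\ge0,\ \tau(x)\le1\},\qquad Z_-=\{(y,x):(x,y)\in Z_+\},$$
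$$Z_0=Z_+\cap Z_-=\{(y,x):\tau(y)=\tau(x)\in[0,1]\}.$$
The sets $Z_+$, $Z_-$, $Q^-\times Q^-$ and $Q^+\times Q^+$ cover $Q\times Q$. We extend $\xi$ in three stages.

First, $c$ identifies $Z_0$ with $\Sigma\times\Sigma\times[0,1]$, and $Z_0\cap\partial(Q\times Q)$ with $\partial(\Sigma\times\Sigma)\times[0,1]$. On the latter set, the last coordinate $\xi_n$ vanishes by (6). Lemma 3, with $W=\Sigma$ and $m=n-1$, extends $\xi$ to a nonvanishing skew map on $Z_0$ with $\xi_n=0$.

Second, on $Z_0\cup(Z_+\cap\partial(Q\times Q))$ the values of $\xi$ lie in $\{v\ne0:v_n\ge0\}$. This set is homeomorphic to $[0,1]^{n-1}\times\mathbb R$. Tietze's theorem therefore extends $\xi$ to $Z_+$, without zeros, so that
$$\xi_n\ge0\quad\text{on }Z_+.\tag{7}$$
Define $\xi$ on $Z_-$ by skewness. The two definitions agree on $Z_0$.

Third, the part of $Q^-\times Q^-$ on which $\xi$ is now defined is
$$(\Sigma\times Q^-)\cup(Q^-\times\Sigma)\cup\big((Q^-\times Q^-)\cap\partial(Q\times Q)\big)=\partial(Q^-\times Q^-).$$
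In the same way, the corresponding part of $Q^+\times Q^+$ is $\partial(Q^+\times Q^+)$. Lemma 3, with $W=Q^\pm$ and $m=n$, extends $\xi$ over these two disjoint sets. This completes the construction of $\xi$.

We claim that
$$\langle F(y)-F(x),\xi(y,x)\rangle\ge0\quad\text{for all }x\ne y.\tag{8}$$
Outside $Q\times Q$, this follows from (4) and (6). On $Q\times Q$, by (5) and symmetry, we need only consider the case where $F(y)-F(x)$ is a positive multiple of $e_n$. Then $(y,x)\in Z_+$, and (7) applies.

*Step 4. Transfer to $K$.* We may assume from the outset that $0\in\operatorname{int}K$. Choose $\lambda\ge1$ such that $Q$, $M_0$ and the support of $\Phi$ lie in $\operatorname{int}(\lambda K)$. Let $R:K\to\lambda K$ be a radial homeomorphism that is the identity on $M$ and equals $x\mapsto\lambda x$ near $\partial K$.

Then $\Psi=\Phi\circ R$ maps $K$ homeomorphically onto $\lambda K$, and $\Psi(M)=M_1$. There is $\rho>0$ such that $\Psi x=\lambda x\notin Q$ whenever $x\in K$ and $\operatorname{dist}(x,\partial K)<\rho$. Choose $\kappa>0$ with $\kappa\operatorname{diam}K\le\min\{\rho,1/\lambda\}$, and define
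$$T=F\circ\Psi,\qquad\eta(y,x)=\frac{\kappa\,|y-x|\;\xi(\Psi y,\Psi x)}{1+|\xi(\Psi y,\Psi x)|}\quad(y\ne x),\qquad\eta(x,x)=0 .$$
The kernel $\eta$ is continuous, skew and nondegenerate. The operator $T$ is continuous, $T^{-1}(0)=M$, and $T$ is monotone w.r.t. $\eta$ by (8).

We check invexity. If $\operatorname{dist}(x,\partial K)\ge\rho$, then $x+\eta(y,x)\in K$, because $|\eta|\le\rho$. Otherwise, for $y\neq x$, formula (6) gives
$$\xi(\Psi y,\Psi x)=\lambda(z-x),\qquad z=\lambda^{-1}G(\Psi y)\in K .$$
So $\eta(y,x)=\mu(z-x)$ with $0\le\mu\le1$, and again $x+\eta(y,x)\in K$. Since $K$ is convex, $\eta$ is admissible.

*Step 5. The solution sets.* Since $T$ is monotone and vanishes on $M$, we have $M\subseteq\mathrm{Sol}_S\subseteq\mathrm{Sol}_M$. Let $p\in K\setminus M$ and $y=\Psi p$, so that $F(y)\neq0$. To show that $p\notin\mathrm{Sol}_M$, it suffices to find $x\in\lambda K\setminus\{y\}$ with
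$$\langle F(x),\xi(y,x)\rangle>0.\tag{9}$$

Suppose that $y\in\operatorname{int}(\lambda K)$. The map $\xi(y,\cdot)$ has no zero on $\mathbb R^n\setminus\{y\}$ and equals $G(y)-x$ for large $x$. It therefore has nonzero degree on every sphere centered at $y$. So each such sphere contains a point $x$ at which $\xi(y,x)$ is a positive multiple of $F(y)$. For a small sphere, the continuity of $F$ gives (9).

Suppose that $y\in\partial(\lambda K)$. Take $x=y-t(y-\Pi y)$ with small $t>0$. Then $x\in\lambda K\setminus Q$. Both $F(x)$ and $\xi(y,x)=y-x$ are positive multiples of $y-\Pi y$, and (9) holds again. Hence $\mathrm{Sol}_M=M$, which proves (c). □

**Corollary 1** *Consider problems satisfying the hypotheses of Theorem 4.*

(a) *A compact polyhedron is homotopy equivalent to the solution set of such a problem if and only if it is acyclic.*

(b) *If $X=\mathbb R^n$ with $n=2$ or $n=3$, every solution set that is a PL domain is a ball.*

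(c) *If $n\ge4$, every compact convex set in $\mathbb R^n$ with nonempty interior carries a scalar problem, with an admissible kernel and a continuous monotone operator, whose solution set has a fundamental group of order $120$.*

*Proof* (a) Necessity follows from Theorem 4. For sufficiency, embed the polyhedron in some $\mathbb R^n$, $n\ge2$. Apply Theorem 2(d), and then Theorem 6 with $K$ a large ball.

(b) The boundary of an acyclic PL domain is a homology sphere, hence a circle or a $2$-sphere. The PL Schoenflies theorem in these dimensions shows that the domain is a ball.

(c) The Poincaré homology $3$-sphere with an open ball removed is acyclic, and its fundamental group has order $120$. By Zeeman [16], it embeds as a polyhedron in $\mathbb R^4$. Place a copy in $\mathbb R^n$ and thicken it by Theorem 2(d). Move the resulting domain into $\operatorname{int}K$ by a similarity, and apply Theorem 6. □

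*Remark 3* The problems in Corollary 1(c) are not monotone variational inequalities in disguise, since no homeomorphism carries their solution sets onto convex sets. Acyclicity of solution sets is often proved by showing that they are $R_\delta$-sets, as in Browder and Gupta [3]. Theorem 4 cannot be obtained in that way, because a polyhedron that is an $R_\delta$-set is contractible.

*Remark 4* Theorem 6 does not determine which lower-dimensional or wild acyclic compact sets are solution sets. We also do not know whether odd torsion can actually occur in the situation of Theorem 5.
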